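# A SPECTRAL CRITERION FOR SELF-ADAPTIVE ALGORITHMS WITH FINITE MEMORY FOR A SPLIT VARIATIONAL INEQUALITY, FIXED POINT AND VARIATIONAL INCLUSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an anchored self-adaptive algorithm for a consistent split problem in Hilbert spaces. The problem combines variational inequalities and an inclusion, governed by inverse strongly monotone operators, with infinitely many nonexpansive fixed point constraints. The algorithm may use a fixed number of earlier iterates with bounded, time-dependent coefficients, so it covers multistep inertia and bounded delays. We assume that the momentum recursion is exponentially stable with gains bounded away from zero, and that the relaxations stay in a compact subset of $(0,\infty)$. The coefficients then determine a spectral index $\mu$. If $\mu>0$, the iterates converge strongly to the solution nearest to the anchor whenever the anchor weights tend to zero and are not summable. If $\mu<0$, the iterates are unbounded for some problem and some such weights; for periodic coefficients the weights can be prescribed. The boundary case $\mu=0$ is left open.

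*Mathematics subject classification* (2020): 47H05, 47H09, 47J25, 65K15.

*Keywords and phrases:* Split variational inequality, variational inclusion, nonexpansive mappings, inertia, delay, strong convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear.

The variational inequality for $B:C\to H_1$, which goes back to Stampacchia [2], asks for $x\in C$ with

$$\langle Bx,y-x\rangle\geq0\quad\text{for all }y\in C. \tag{1.1}$$

Its solution set is written $VI(B,C)$. Replacing the normal cone of $C$ by a maximal monotone operator $R$ (see [3]) leads to the variational inclusion

$$0\in Dx+Rx, \tag{1.2}$$

with solution set $I(D,R)$. In a split problem [4, 5], some conditions are imposed on $x$ and others on $Ax$. Sun, Liu, Jin and Park [1] considered the problem of finding

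$$x\in Fix(S)\cap VI(B,C)\cap I(D,R)\quad\text{with}\quad Ax\in\bigcap_{j\geq1}Fix(T_j)\cap VI(F,Q). \tag{1.3}$$

Denote its solution set by $\Omega$. Their algorithm combines Halpern's anchoring [6] with a self-adaptive step of the type used in [7]. Their Theorem 3.9 asserts strong convergence to $P_\Omega x^\dagger$, where $x^\dagger$ is the anchor, for relaxations $\varsigma\in(0,2)$ and anchor weights with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The proof needs $\varsigma<1$, and the assertion fails on part of the stated range (Remark 3.6).

Many algorithms for such problems also use earlier iterates (see, for example, [8, 9]). Strong convergence with an inertial term $\theta_n(x_n-x_{n-1})$ is usually obtained by forcing this term to be $o(\alpha_n)$, as in [8]. Without that restriction, Alvarez and Attouch [10] proved weak convergence of the inertial proximal method for nondecreasing $\theta_n\leq\theta<1/3$, and Shehu, Li and Dong [11] proved strong convergence for variational inequalities under a condition of the same kind. Sufficient conditions for weak convergence are known for variable inertia and relaxation [12], alternated inertia [13], two-step inertia [14] and delays [15]. Combettes and Glaudin [16] treat general affine combinations of iterates under a summability condition on the orbit.

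In this article we give one criterion for all finite-memory schemes that satisfy the boundedness and stability conditions of Definition 2.6. The criterion is the sign of the bottom $\mu$ of the essential spectrum of an explicit band matrix. Assume that $\Omega\neq\emptyset$ and that the operators are as in [1].

- If $\mu>0$, Algorithm 3.3 converges strongly to $P_\Omega x^\dagger$ under the same conditions on $\{\alpha_n\}$ as in [1] (Theorem 3.5). The memory terms are not tied to $\alpha_n$, and no monotonicity of the coefficients is needed. Without memory, this modified algorithm admits every $\varsigma\in(0,2)$.
- If $\mu<0$, Algorithm 3.3 is unbounded for some infinite family of nonexpansive mappings and some admissible $\{\alpha_n\}$ (Theorem 3.10). For periodic coefficients, $\{\alpha_n\}$ can be prescribed.

When the relaxations are multiplied by a common factor, only one value of that factor remains undecided. For example, with unit relaxation and inertial parameters alternating between $\theta,\theta'\in[0,1)$, the dividing curve is $\theta+\theta'+3\theta\theta'=1$. It joins the bound $1/3$ of [10] to the bound $1$ for alternated inertia [13]. To our knowledge, no matching convergence and divergence criterion of this generality was known for anchored methods.

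Several tools are borrowed. The gains $t_n$ below extend those of Attouch and Cabot [12]. Lemma 3.2 is Willems' available storage construction [17]. For constant coefficients the criterion is the circle criterion of control theory; see [18] for such methods in optimization. The converse is related in spirit to the necessity of small-gain conditions [19], but here the destabilizing inputs must be produced by a fixed consistent problem (1.3).

## 2. Preliminaries

In this section $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\rightharpoonup$ denotes weak convergence. The projection $P_C$ satisfies $\langle w-P_Cw,P_Cw-p\rangle\geq0$ for all $p\in C$.

**DEFINITION 2.1.** A mapping $B:C\to H$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if $\langle Bx-By,x-y\rangle\geq\beta\|Bx-By\|^2$ for all $x,y\in C$.

**DEFINITION 2.2.** Let $\nu>0$. A mapping $U:C\to H$ with $Fix(U)\neq\emptyset$ is of *class $\mathcal D(\nu)$* if

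$$\langle x-Ux,x-p\rangle\geq\nu\|x-Ux\|^2\qquad(x\in C,\ p\in Fix(U)),$$

and if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ together imply $x\in Fix(U)$.

By the demiclosedness principle [20], a nonexpansive mapping $C\to H$ with a fixed point is of class $\mathcal D(1/2)$. The next fact is known (compare [21]).

**LEMMA 2.3.** *Let $B:C\to H$ be $\beta$-inverse strongly monotone, let $R$ be maximal monotone with domain in $C$, and suppose that $B+R$ has a zero. If $0<\gamma<4\beta$, then $U=(I+\gamma R)^{-1}(I-\gamma B)$ is of class $\mathcal D(\nu)$ with $\nu=1-\gamma/(4\beta)$.*

*Proof.* Put $g=(x-Ux)-(y-Uy)$ and $b=Bx-By$. Monotonicity of $R$ gives $\langle g-\gamma b,x-y-g\rangle\geq0$. Hence

$$\langle g,x-y\rangle\geq\|g\|^2+\gamma\beta\|b\|^2-\gamma\langle b,g\rangle\geq\nu\|g\|^2.$$

In particular, $I-\nu(I-U)$ is nonexpansive, and the demiclosedness principle applies to it. $\square$

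Extrapolated points may leave $C$, so we need a residual defined on all of $H$. For $U$ of class $\mathcal D(\nu)$ and $w\in H$, put $f=w-P_Cw$, $g=\nu(I-U)P_Cw$ and

$$G_Uw=\frac{\|f\|^2+\|g\|^2+\langle f,g\rangle}{\|f+g\|^2}\,(f+g), \tag{2.1}$$

with $G_Uw=0$ if $f+g=0$. On $C$ we have $G_U=\nu(I-U)$.

**LEMMA 2.4.** *For $w\in H$ and $p\in Fix(U)$, we have $\langle G_Uw,w-p\rangle\geq\|G_Uw\|^2$. If $w_n\rightharpoonup w$ and $G_Uw_n\to0$, then $w\in Fix(U)$.*

*Proof.* Let $\sigma$ be the numerator in (2.1). Writing $w-p=f+(P_Cw-p)$ gives

$$\langle f+g,w-p\rangle\geq\sigma\geq\tfrac14(\|f\|+\|g\|)^2.$$

This proves the first assertion. It also gives $\|G_Uw\|\geq\frac14(\|f\|+\|g\|)$, including when $f+g=0$. In the second assertion we therefore have $P_Cw_n\rightharpoonup w$ and $(I-U)P_Cw_n\to0$. $\square$

**LEMMA 2.5.** ([22]) *Let $E_n\geq0$ and $E_{n+1}\leq(1-\omega_n)E_n+\omega_n\pi_n$, where $\omega_n\in(0,1)$, $\sum\omega_n=\infty$ and $\limsup\pi_n\leq0$. Then $E_n\to0$.*

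We next describe the coefficients of the algorithm. Fix an integer $r\geq1$ and real numbers $a_{n,j},b_{n,j},\varsigma_n$ for $n\geq1$ and $1\leq j\leq r$. For a sequence $h=(h_n)_{n\geq1}$ in $H$, extended by zero to $n\leq0$, write

$$e_n(h)=h_n-\sum_{j=1}^ra_{n,j}h_{n-j},\qquad |h|_n^2=\sum_{j=0}^r\|h_{n-j}\|^2,\qquad\|h\|^2=\sum_n\|h_n\|^2.$$

The map $h\mapsto e(h)$ is lower triangular with unit diagonal. Let $(\Gamma_{n,m})$ be its inverse matrix, so that

$$h_n=\sum_{m=1}^n\Gamma_{n,m}e_m(h). \tag{2.2}$$

**DEFINITION 2.6.** The coefficients form a *scheme* if:

1. $a_{n,j}$ and $b_{n,j}$ are bounded, and $0<\inf\varsigma_n\leq\sup\varsigma_n<\infty$;
2. $|\Gamma_{n,m}|\leq K\vartheta^{n-m}$ for all $n\geq m$, with some $K>0$ and $\vartheta\in(0,1)$;
3. the *gains* $t_m=\sum_{n\geq m}\Gamma_{n,m}$ satisfy $\inf t_m>0$.

**REMARK 2.7.** Conditions 2 and 3 hold if $a_{n,j}\geq0$ and $\sum_ja_{n,j}\leq\bar\theta$ for some $\bar\theta\in(0,1)$. Indeed, induction gives $0\leq\Gamma_{n,m}\leq\bar\theta^{(n-m)/r}$, and $t_m\geq1$. They also hold if $a_{n,j}=a_j$ and $1-\sum_ja_j\zeta^j$ has no zero in the closed unit disk. In that case the $\Gamma_{m+k,m}$ are the Taylor coefficients of its reciprocal, and $t_m=1/(1-\sum_ja_j)>0$.

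From now on a scheme is fixed. The letter $K$ and the constants in $O(\cdot)$ depend only on the scheme and may change from line to line. Applying (2.2) to the part of $h$ with indices greater than $n$ shows that

$$e_k(h)=0\ \text{ for all }k>n\quad\Longrightarrow\quad\|h_k\|\leq K\vartheta^{k-n}|h|_n\ \text{ for all }k\geq n. \tag{2.3}$$

Put $c_{n,j}=\sum_{l=j}^rt_{n+l-j}\,a_{n+l-j,l}$, and define

$$q_n(h)=t_n\Big(\frac2{\varsigma_n}-t_n\Big)\|e_n(h)\|^2+2t_n\Big\langle e_n(h),\sum_{j=1}^r(b_{n,j}-c_{n,j})h_{n-j}\Big\rangle. \tag{2.4}$$

Then $q=\sum_nq_n$ is a bounded quadratic form on square-summable sequences. Its matrix vanishes at distance greater than $r$ from the diagonal.

**DEFINITION 2.8.** Let $\mu_N$ be the infimum of $q(h)$ over real sequences with $\|h\|=1$ and $h_n=0$ for $n<N$. The sequence $\{\mu_N\}$ is bounded and nondecreasing. Its limit $\mu$ is the *index* of the scheme.

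**LEMMA 2.9.** (i) *Let $\mu(\chi)$ be the index after each $\varsigma_n$ is replaced by $\chi\varsigma_n$. There is $\chi^*\in(0,\infty)$ such that $\mu(\chi)>0$ for $0<\chi<\chi^*$ and $\mu(\chi)<0$ for $\chi>\chi^*$.*

(ii) *If $\mu<0$, there are an integer $M>r$ and an infinite set $\mathcal N$ with the following property. For each $N\in\mathcal N$, some real sequence $h$ supported in $[N,N+M-r)$ has $\|h\|=1$ and $q(h)\leq\mu/2$.*

*Proof.* (i) The only part of the form that depends on $\chi$ is $\frac2\chi\sum_n(t_n/\varsigma_n)e_n(h)^2$. By (2.2) and Young's convolution inequality, this sum lies between two positive multiples of $\|h\|^2$. Thus $\mu(\chi)$ is continuous, strictly decreasing, and positive for small $\chi$. The sequences $h=\Gamma_{\cdot,m}$ have bounded norms and give the form the value $t_m(2/(\chi\varsigma_m)-t_m)$. Hence $\mu(\chi)<0$ for large $\chi$.

(ii) Take a unit sequence $h$, supported arbitrarily far out, with $q(h)<3\mu/4$. There are $L$ ways to partition the integers into consecutive intervals of length $L$. Two indices at distance at most $r$ are separated by at most $r$ of these partitions. Averaging over the partitions, we find one whose pieces $h^{(k)}$ satisfy

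$$\sum_kq(h^{(k)})\leq q(h)+K/L.$$

Fix $L$ with $K/L<|\mu|/4$. Since $\sum_k\|h^{(k)}\|^2=1$, some nonzero piece has $q(h^{(k)})\leq\frac\mu2\|h^{(k)}\|^2$. Normalize this piece and take $M=L+r$. $\square$

## 3. Main results

We start with two lemmas about an arbitrary sequence $\{x_n\}$ in a Hilbert space, with $x_n=x_1$ for $n\leq1$. Write

$$\Delta_n=x_{n+1}-x_n,\qquad e_n=e_n(\Delta),\qquad d_n=|\Delta|_n,$$

and

$$v_n=x_n+\sum_{j=1}^ra_{n,j}\Delta_{n-j},\quad w_n=x_n+\sum_{j=1}^rb_{n,j}\Delta_{n-j},\quad X_n=x_n+\sum_{j=1}^rc_{n,j}\Delta_{n-j}. \tag{3.1}$$

Thus $e_n=x_{n+1}-v_n$ and $\|e_n\|\leq Kd_n$. Each of $x_n$, $x_{n+1}$ and $w_n$ is within $Kd_n$ of $X_n$.

**LEMMA 3.1.** *We have $X_{n+1}=X_n+t_ne_n$. For every point $p$,*

$$\|X_{n+1}-p\|^2=\|X_n-p\|^2-q_n(\Delta)+2t_n\Big(\langle e_n,w_n-p\rangle+\frac{\|e_n\|^2}{\varsigma_n}\Big). \tag{3.2}$$

*Proof.* Since $\Gamma$ is a two-sided inverse, $\Gamma_{k,n}=\delta_{kn}+\sum_j\Gamma_{k,n+j}a_{n+j,j}$. Summing over $k$ gives $t_n=1+c_{n+1,1}$. Also $c_{n,j}=t_na_{n,j}+c_{n+1,j+1}$, where $c_{n+1,r+1}=0$. Therefore

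$$X_{n+1}-X_n=(1+c_{n+1,1})\Delta_n+\sum_{j=1}^r(c_{n+1,j+1}-c_{n,j})\Delta_{n-j}=t_ne_n.$$

To obtain (3.2), expand $\|X_n-p+t_ne_n\|^2$ and use $w_n-X_n=\sum_j(b_{n,j}-c_{n,j})\Delta_{n-j}$. $\square$

The individual terms $q_n(\Delta)$ can be negative even when $\mu>0$. The next lemma compensates for this.

**LEMMA 3.2.** *If $\mu>0$, there are $N$, $\varepsilon>0$ and numbers $\Psi_n$ such that, for $n\geq N$,*

$$0\leq\Psi_n\leq Kd_n^2,\qquad\Psi_{n+1}\leq\Psi_n+q_n(\Delta)-\varepsilon d_n^2.$$

*Proof.* Choose $N$ with $\mu_N>0$ and put $\varepsilon=\mu_N/(2r+2)$. Expansion in an orthonormal basis shows that $q(h)\geq\mu_N\|h\|^2$ also for vector sequences supported in $[N,\infty)$. Define

$$\Psi_n=\sup\Big\{\sum_{k\geq n}\big(\varepsilon|h|_k^2-q_k(h)\big):\ \|h\|<\infty,\ h_m=\Delta_m\text{ for }m<n\Big\}.$$

Split a competitor as $h'+h''$, where $h''$ is its part with indices at least $n$. The terms involving only $h''$ add up to at most $-\frac12\mu_N\|h''\|^2$. The other terms occur only for $n\leq k<n+r$, and they add up to at most $K(d_n^2+d_n\|h''\|)$. Hence $\Psi_n\leq Kd_n^2$.

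The continuation with $e_k(h)=0$ for $k\geq n$ is square-summable by (2.3), and it has $q_k(h)=0$ for $k\geq n$. Hence $\Psi_n\geq0$.

Finally, every competitor for $\Psi_{n+1}$ is a competitor for $\Psi_n$. This gives $\Psi_n\geq\varepsilon d_n^2-q_n(\Delta)+\Psi_{n+1}$. $\square$

Our assumptions are as follows.

(H1): $A:H_1\to H_2$ is bounded and linear, with adjoint $A^*$.

(H2): $S:C\to C$ and $T_j:Q\to Q$ $(j\geq1)$ are nonexpansive, and $\nu=1/2$ is used for them in (2.1). More generally, each may be of class $\mathcal D(\nu)$ with its own known $\nu>0$.

(H3): $B:C\to H_1$, $F:Q\to H_2$ and $D:C\to H_1$ are inverse strongly monotone with constants $\beta$, $\alpha$ and $\kappa$, respectively.

(H4): $R$ is maximal monotone on $H_1$, with domain in $C$.

(H5): $\Omega\neq\emptyset$.

(H6): $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Choose $\gamma\in(0,4\beta)$, $\xi\in(0,4\alpha)$ and $\lambda\in(0,4\kappa)$, and put

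$$U_1=S,\quad U_2=P_C(I-\gamma B),\quad U_3=(I+\lambda R)^{-1}(I-\lambda D),\quad T_0=P_Q(I-\xi F).$$

Lemma 2.3 supplies the constants $\nu$ for $U_2$, $U_3$ and $T_0$. Their fixed point sets are $VI(B,C)$, $I(D,R)$ and $VI(F,Q)$. The fixed point set of a mapping of class $\mathcal D(\nu)$ is the intersection of its domain with the half-spaces in Definition 2.2. Thus $\Omega$ is closed and convex.

**ALGORITHM 3.3.** Fix a scheme and points $x^\dagger,x_1\in H_1$. At step $n$, compute $v_n$ and $w_n$ from (3.1). Let $y_n$ be a vector of largest norm among $G_{U_1}w_n,G_{U_2}w_n,G_{U_3}w_n$. Let $z_n$ be a vector of largest norm among $G_{T_j}Aw_n$, $0\leq j\leq n$.

Case 1. If $y_n+A^*z_n\neq0$, put

$$s_n=\tau_n(y_n+A^*z_n),\qquad\tau_n=\frac{\|y_n\|^2+\|z_n\|^2}{\|y_n+A^*z_n\|^2}.$$

Case 2. If $y_n+A^*z_n=0$, put $s_n=0$.

In both cases, set

$$x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)(v_n-\varsigma_ns_n). \tag{3.3}$$

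As in [1], step $n$ evaluates $T_1,\dots,T_n$ once each and does not use $\|A\|$. The quantities $t_n$, $X_n$ and $\Psi_n$ occur only in the analysis.

**PROPOSITION 3.4.** *Under (H1)–(H5), the steps have the following properties.*

(S1) *$\langle s_n,w_n-p\rangle\geq\|s_n\|^2$ for all $p\in\Omega$.*

(S2) *If $w_n\rightharpoonup\hat x$ and $s_n\to0$ along a subsequence, then $\hat x\in\Omega$.*

*Proof.* By Lemma 2.4,

$$\langle y_n+A^*z_n,w_n-p\rangle\geq\|y_n\|^2+\|z_n\|^2.$$

In Case 1, multiplication by $\tau_n$ gives (S1). In Case 2, (S1) is trivial and the inequality gives $y_n=z_n=0$. In both cases,

$$\|y_n\|^2+\|z_n\|^2\leq(1+\|A\|^2)\|s_n\|^2.$$

Along the subsequence in (S2), therefore, $G_{U_j}w_n\to0$ for $j=1,2,3$, and $G_{T_j}Aw_n\to0$ for each fixed $j\geq0$. Lemma 2.4 now gives $\hat x\in\Omega$. $\square$

**THEOREM 3.5.** *Assume (H1)–(H6), and let the scheme have index $\mu>0$. Then the sequence generated by Algorithm 3.3 converges strongly to $P_\Omega x^\dagger$. The same holds for (3.3) with any other steps satisfying (S1) and (S2).*

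*Proof.* Put $p=P_\Omega x^\dagger$, $u=x^\dagger-p$, and

$$f_n=\frac{\alpha_n}{1-\alpha_n}(x^\dagger-x_{n+1}),\qquad\omega_n=\frac{t_n\alpha_n}{1-\alpha_n}.$$

Then $\omega_n\to0$ and $\sum\omega_n=\infty$. Equation (3.3) is equivalent to

$$\varsigma_ns_n=f_n-e_n. \tag{3.4}$$

By (S1),

$$\langle f_n-e_n,w_n-p\rangle\geq\frac{\|f_n-e_n\|^2}{\varsigma_n}\geq\frac{\|e_n\|^2-2\langle f_n,e_n\rangle}{\varsigma_n}.$$

With $\tilde w_n=w_n+2e_n/\varsigma_n$, this becomes

$$\langle e_n,w_n-p\rangle+\|e_n\|^2/\varsigma_n\leq\langle f_n,\tilde w_n-p\rangle.$$

Let $E_n=\|X_n-p\|^2+\Psi_n$. Lemmas 3.1 and 3.2 give, for $n\geq N$,

$$E_{n+1}\leq E_n-\varepsilon d_n^2+2\omega_n\langle x^\dagger-x_{n+1},\tilde w_n-p\rangle. \tag{3.5}$$

Both $x_{n+1}$ and $\tilde w_n$ are within $Kd_n$ of $X_n$. Using this, Young's inequality and $\Psi_n\leq Kd_n^2$, we obtain

$$\begin{aligned}2\langle x^\dagger-x_{n+1},\tilde w_n-p\rangle&\leq2\langle u,X_n-p\rangle-2\|X_n-p\|^2+Kd_n\big(\|u\|+\|X_n-p\|+d_n\big)\\&\leq2\langle u,X_n-p\rangle-E_n+K\big(\|u\|d_n+d_n^2\big).\end{aligned}$$

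For large $n$ we have $\omega_n<1$ and

$$K\omega_n(\|u\|d_n+d_n^2)\leq\tfrac\varepsilon2d_n^2+K_0\omega_n^2,$$

with $K_0$ independent of $n$. Thus (3.5) yields

$$E_{n+1}\leq(1-\omega_n)E_n+\omega_n\pi_n,\qquad\pi_n=2\langle u,X_n-p\rangle+K_0\omega_n-\frac{\varepsilon d_n^2}{2\omega_n}. \tag{3.6}$$

Since $\pi_n\leq\frac12E_n+2\|u\|^2+K_0$, we get $E_{n+1}\leq\max\{E_n,4\|u\|^2+2K_0\}$. Hence $\{X_n\}$ is bounded.

Suppose that $\limsup\pi_n>0$. Choose a subsequence on which $\pi_n$ stays above a positive constant and $X_n\rightharpoonup\hat x$. On this subsequence $d_n^2/\omega_n$ is bounded, so $d_n\to0$. Consequently $w_n\rightharpoonup\hat x$, $e_n\to0$ and $f_n\to0$ there. By (3.4) and (S2), $\hat x\in\Omega$. The upper limit of $\pi_n$ on the subsequence is then at most $2\langle u,\hat x-p\rangle\leq0$, a contradiction.

Lemma 2.5 gives $E_n\to0$. Hence $X_n\to p$, and (3.6) gives $d_n\to0$. It follows that $x_n\to p$. $\square$

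**REMARK 3.6.** Without memory, that is, for $a_{n,j}=b_{n,j}=0$, the condition $\mu>0$ reads $\limsup\varsigma_n<2$.

Algorithm 3.5 of [1] does not admit this whole range. In the notation of [1], take $H_1=H_2=C=Q=\mathbb R$, $A=T_j=I$, $S=-I$, $B=D=F=R=0$, $x^\dagger=0$ and $x_1=1$. The iteration becomes

$$x_{n+1}=(1-\alpha_n)(1-2\delta\varsigma)x_n.$$

It is unbounded for $\delta=3/4$ and $\varsigma=3/2$.

For $\varsigma<1$, and W-mapping weights in $(0,b]$ with $b<1$, the theorem of [1] is a memoryless case of Theorem 3.5. Write that iteration as $x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)\Phi_nx_n$. Estimates (3.7), (3.10) and (3.12) of [1] give $\nu_0>0$ with

$$\|\Phi_nx_n-p\|^2\leq\|x_n-p\|^2-\nu_0\|x_n-\Phi_nx_n\|^2.$$

Thus $s_n=\frac{1+\nu_0}2(x_n-\Phi_nx_n)$ satisfies (S1). The same estimates and the demiclosedness argument of [1] give (S2). The corresponding relaxation is $2/(1+\nu_0)<2$.

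We turn to the converse. All the problems constructed below have the form

$$H_2=H_1\times\mathbb R,\quad Ax=(x,0),\quad C=H_1,\quad Q=H_2,\quad S=I,\quad B=D=F=R=0,\quad T_j=I-2G_j. \tag{3.7}$$

Here each $G_j$ is firmly nonexpansive (that is, $1$-inverse strongly monotone) and $G_j0=0$. Then $T_j$ is nonexpansive, $0\in\Omega$, $G_{T_j}=G_j$ and $y_n=0$.

The first proposition shows that any nonzero step compatible with (S1) for $p=0$ can be produced by a small residual.

**PROPOSITION 3.7.** *Let $w,s\in H_1$ satisfy $\langle s,w\rangle\geq\|s\|^2$, and let $0<L\leq\|s\|$. There is a firmly nonexpansive $G:H_2\to H_2$ with $G0=0$ such that $z=GAw$ satisfies*

$$\|z\|=L,\qquad\frac{\|z\|^2}{\|A^*z\|^2}A^*z=s,$$

*and*

$$\|GAx\|\leq L\min\Big\{1,\frac{\max\{\langle s,x\rangle,0\}}{\|s\|^2}\Big\}\qquad(x\in H_1). \tag{3.8}$$

*Proof.* Consider the unit vector $\mathbf n=\big(Ls/\|s\|^2,\ (1-L^2/\|s\|^2)^{1/2}\big)$, and set

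$$Gy=P_{[0,L]}\big(\langle\mathbf n,y-A(w-s)\rangle\big)\,\mathbf n.$$

This mapping is firmly nonexpansive because $P_{[0,L]}$ is. The inequality $\langle s,w-s\rangle\geq0$ gives (3.8), and hence $G0=0$. Finally, $GAw=L\mathbf n$ and $A^*GAw=L^2s/\|s\|^2$. $\square$

It is convenient to prescribe $X_n$ rather than $x_n$. A *path starting at time $N$* is a sequence $(X_n)_{n\geq N}$. Put $x_n=X_N$ for $n\leq N$ and $e_n=(X_{n+1}-X_n)/t_n$ for $n\geq N$, and recover $\Delta$ from (2.2). By Lemma 3.1, this agrees with (3.1).

The vectors $s_n^0=-e_n/\varsigma_n$ are the steps that generate this sequence when $\alpha_n=0$. By (3.2), their margin in (S1) for $p=0$ is

$$m_n:=\langle s_n^0,w_n\rangle-\|s_n^0\|^2=\frac{\|X_n\|^2-\|X_{n+1}\|^2-q_n(\Delta)}{2t_n\varsigma_n}. \tag{3.9}$$

In the next two propositions, assume $\mu<0$. Take $M$ and $\mathcal N$ from Lemma 2.9(ii). If the scheme is periodic, enlarge $M$ to a multiple of the period. Put $\eta=|\mu|/(4M)$.

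**PROPOSITION 3.8.** *The following holds for all sufficiently small $\epsilon>0$, uniformly in $N$ and $h$. Let $h$ be real, with $|h_n|\leq1$ for all $n$ and $h_n=0$ for $n<N$. In $\mathbb R^2=\mathbb C$, define the path*

$$X_N=1,\qquad X_{n+1}=X_n\exp\Big(i\epsilon t_ne_n(h)-\frac{\epsilon^2}2\big(q_n(h)+\eta\big)\Big). \tag{3.10}$$

*Then $d_n\leq K\epsilon|X_n|$ and $m_n\geq\epsilon^2|X_n|^2/K$ for all $n\geq N$.*

*Proof.* For $N\leq m\leq n$, (3.10) gives

$$e_m=i\epsilon X_m\big(e_m(h)+O(\epsilon)\big),\qquad|X_m/X_n-1|\leq\exp(K\epsilon(n-m))-1.$$

For small $\epsilon$ we have $\sum_{k\geq0}\vartheta^k(\exp(K\epsilon k)-1)=O(\epsilon)$. Applying (2.2) to $\Delta$ and to $h$, we obtain

$$\Delta_{n-j}=i\epsilon X_n\big(h_{n-j}+O(\epsilon)\big),\qquad0\leq j\leq r.$$

This bounds $d_n$, and it gives $q_n(\Delta)=\epsilon^2|X_n|^2(q_n(h)+O(\epsilon))$. On the other hand,

$$|X_n|^2-|X_{n+1}|^2=\epsilon^2|X_n|^2\big(q_n(h)+\eta+O(\epsilon^2)\big).$$

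The numerator in (3.9) is therefore $\epsilon^2|X_n|^2(\eta+O(\epsilon))$. $\square$

If $N\in\mathcal N$ and $h$ is the sequence from Lemma 2.9(ii), then

$$|X_{N+M}|=\exp\Big(-\frac{\epsilon^2}2\big(q(h)+M\eta\big)\Big)\geq\exp(\epsilon^2|\mu|/8)>1. \tag{3.11}$$

So the distance from the solution $0$ increases. The next element of $\mathcal N$ may be very far away, however. To preserve the gain until then, we turn the path into a new direction.

**PROPOSITION 3.9.** *Let $\mathbf u_1,\mathbf u_2,\mathbf u_3$ be orthonormal. There is $c_0\in(0,1)$ with the following property. For each $N\in\mathcal N$, there are $N'>N$ and a path in their span, with $X_N=\mathbf u_1$ and $\|x_n\|,\|w_n\|\leq3$ for all $n$, such that:*

(i) *$m_n\geq c_0$ and $\langle s_n^0,\mathbf u_3\rangle\leq0$ for $N\leq n<N'$;*

(ii) *$s_n^0=0$, $\langle w_n,\mathbf u_3\rangle\geq\frac12$ and $\langle X_n,\mathbf u_3\rangle\geq1+c_0$ for $n\geq N'$.*

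*Proof.* Follow (3.10) in the plane of $\mathbf u_1,\mathbf u_2$, with $h$ from Lemma 2.9(ii), until time $\bar N=N+M$. For small $\epsilon$ we have $\frac12\leq\|X_n\|\leq2$ on this interval. Write $X_{\bar N}=\varrho_{\bar N}\mathbf v$ with $\varrho_{\bar N}>0$ and $\|\mathbf v\|=1$.

Take $\phi\in(0,\pi/2)$ with $\exp(\epsilon^2|\mu|/8)\sin\phi>1$. For a large integer $M'$, put $\psi=\phi/M'$ and $N'=\bar N+M'$. On $[\bar N,N']$ define

$$X_n=\varrho_n(\cos\phi_n\,\mathbf v+\sin\phi_n\,\mathbf u_3),\qquad\phi_n=(n-\bar N)\psi,$$

$$\varrho_{n+1}=(1-\Lambda\psi g_n)\varrho_n,\qquad g_n=\psi+\epsilon\vartheta^{n-\bar N}.$$

After time $N'$, keep $X_n$ constant. The constant $\Lambda$ is chosen next.

Suppose that $\psi\leq\epsilon\leq1/(2\Lambda)$. Then $\|X_{n+1}-X_n\|\leq4\psi$ for $n\geq\bar N$. Thus $\|e_n\|\leq K\psi$ for $n\geq\bar N$, while $\|e_n\|\leq K\epsilon$ before. By (2.2), $d_n\leq Kg_n$ for $n\geq\bar N$. By (2.4),

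$$|q_n(\Delta)|\leq K\|e_n\|d_n\leq K_1\psi g_n,$$

where $K_1$ does not depend on $\Lambda$, $\epsilon$ or $\psi$. Set $\Lambda=K_1+1$. Then fix $\epsilon$ small enough for all the preceding estimates, and so that $x_n$ and $w_n$ are always within $\frac12$ of $X_n$. Next fix $\phi$. It remains to choose $M'$.

We have

$$\sum_{\bar N\leq n<N'}\Lambda\psi g_n\leq\Lambda\psi\Big(\phi+\frac\epsilon{1-\vartheta}\Big)=O(\psi).$$

For large $M'$, (3.11) therefore shows that $\varrho_{N'}\sin\phi$ exceeds $1$ by a positive amount independent of $N$. In particular $\varrho_n\geq1$, so

$$\varrho_n^2-\varrho_{n+1}^2-q_n(\Delta)\geq(\Lambda-K_1)\psi g_n\geq\psi^2\qquad(\bar N\leq n<N').$$

Together with (3.9) and Proposition 3.8, this bounds $m_n$ below on $[N,N')$.

Finally, for $\bar N\leq n<N'$,

$$\langle X_{n+1}-X_n,\mathbf u_3\rangle\geq\varrho_n\psi\big(\cos\phi-\Lambda g_n\sin\phi_{n+1}\big).$$

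Here $g_n\sin\phi_{n+1}\leq\psi+\epsilon\psi\sup_k(k+1)\vartheta^k=O(\psi)$. The right side is thus positive for large $M'$, which gives $\langle s_n^0,\mathbf u_3\rangle\leq0$. Before $\bar N$ this inner product is zero. All choices are independent of $N$, so (i) and (ii) hold with one constant $c_0$. $\square$

**THEOREM 3.10.** *Let the scheme have index $\mu<0$.*

(a) *Suppose that $a_{n,j}$, $b_{n,j}$ and $\varsigma_n$ are periodic in $n$. For every $\{\alpha_n\}$ satisfying (H6), there are a problem (3.7) with $H_1=\mathbb R^2$ and points $x^\dagger,x_1$ for which Algorithm 3.3 gives $\|x_n\|\to\infty$.*

(b) *In general, there are a problem (3.7) with $H_1=\ell^2$, points $x^\dagger,x_1$ and a sequence $\{\alpha_n\}$ satisfying (H6) for which Algorithm 3.3 gives an unbounded sequence.*

*Proof.* (a) Take $N$ and $h$ from Lemma 2.9(ii). By periodicity they can be shifted arbitrarily far by multiples of $M$. Repeat $h$ with period $M$ from time $N$ on, and use the path (3.10).

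The copies of $h$ are separated by at least $r$ zeros, so each period multiplies $|X_n|$ by the factor in (3.11). Thus $|X_n|\to\infty$. For small $\epsilon$ we also have $|X_n|\geq\frac12$ and $|x_n|\to\infty$. Fix such an $\epsilon$.

Let $x^\dagger=x_1=1$ and $G_n=0$ for $n<N$. The algorithm then stays at $1$ until time $N$. For $n\geq N$, define $s_n$ from the path by (3.4). Then $|s_n-s_n^0|\leq K\alpha_n|X_n|$ when $\alpha_n\leq\frac12$. If $N$ is large enough, Proposition 3.8 gives

$$\langle s_n,w_n\rangle-|s_n|^2\geq\epsilon^2|X_n|^2/K\qquad(n\geq N).$$

Since $|w_n|\leq K|X_n|$, it follows that $L:=\inf_{n\geq N}|s_n|>0$.

Let $G_n$ be given by Proposition 3.7 for $w_n$, $s_n$ and $L_n=Ln/(n+1)$. For $N\leq j<n$,

$$\|G_jAw_n\|\leq L_j<L_n=\|G_nAw_n\|.$$

By induction, the algorithm selects $z_n=G_nAw_n$, takes the step $s_n$, and reproduces the prescribed sequence.

(b) By Lemma 2.9(i), choose $\chi\in(0,1)$ with $\mu(\chi)>0$. We first show that, for any sequence $\{x_n\}$,

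$$e_n=-\chi\varsigma_nw_n\ \text{ for all large }n\quad\Longrightarrow\quad x_n\to0. \tag{3.12}$$

Apply Lemmas 3.1 and 3.2 with relaxations $\chi\varsigma_n$ and $p=0$. The last term of (3.2) vanishes, so $\sum d_n^2<\infty$. Hence $e_n\to0$, then $w_n\to0$, and finally $x_n\to0$.

Let $\{\mathbf u_j\}$ be the standard basis of $\ell^2$, and let $P_k$ be the projection onto $\operatorname{span}\{\mathbf u_1,\dots,\mathbf u_{2k}\}$, with $P_0=0$. Take $x^\dagger=0$ and $x_1=\mathbf u_1$. Fix a small $\delta>0$, depending only on the scheme and $c_0$. We construct the iterates first and the operators afterwards.

*Construction of the iterates.* Stage $k$ starts at a time $N_k\in\mathcal N$ with a number $\sigma_k\geq1$ such that

$$\|x_{N_k-j}-\sigma_k\mathbf u_{2k-1}\|<\delta\sigma_k\qquad(0\leq j\leq r). \tag{3.13}$$

All iterates up to that time lie in $\operatorname{span}\{\mathbf u_1,\dots,\mathbf u_{2k-1}\}$. To start, take any $N_1\in\mathcal N$ and $\sigma_1=1$, with $s_n=0$ and sufficiently small $\alpha_n>0$ for $n<N_1$.

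At stage $k$, apply Proposition 3.9 at time $N_k$ to $\mathbf u_{2k-1},\mathbf u_{2k},\mathbf u_{2k+1}$. Denote the resulting objects by $N_k'$, $x_n^0$, $w_n^0$ and $s_n^0$. Part (i) and $\|w_n^0\|\leq3$ give $c_0/3\leq\|s_n^0\|\leq3$ on $[N_k,N_k')$. Run (3.3) with

$$s_n=\sigma_ks_n^0\quad(N_k\leq n<N_k'),\qquad s_n=\chi P_kw_n\quad(n\geq N_k').$$

Take $\alpha_{N_k}=\delta/(k+1)$ and, provisionally, $\alpha_n=0$ for $n>N_k$.

The differences $x_n-\sigma_kx_n^0$ are $O(\delta\sigma_k)$ for $N_k-r\leq n\leq N_k+1$. Until time $N_k'$ their increments then follow the recursion in (2.3). After that time, their components under $I-P_k$ continue to follow it. Hence $w_n-\sigma_kw_n^0=O(\delta\sigma_k)$ on $[N_k,N_k']$. The same bound holds at all later times for $(I-P_k)(w_n-\sigma_kw_n^0)$ and $(I-P_k)(x_n-\sigma_kx_n^0)$. For small $\delta$ we conclude that

$$\langle s_n,w_n\rangle>\|s_n\|^2,\qquad\|P_{k-1}w_n\|<c_0\sigma_k/8\qquad(N_k\leq n<N_k'), \tag{3.14}$$

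$$\langle w_n,\mathbf u_{2k+1}\rangle>0\qquad(n\geq N_k'). \tag{3.15}$$

By (2.3) and Proposition 3.9(ii), $(I-P_k)x_n$ converges to a vector $\sigma_{k+1}\mathbf u_{2k+1}$ with

$$\sigma_{k+1}\geq(1+c_0/2)\sigma_k.$$

Applying (3.12) to $\{P_kx_n\}$ gives $P_kx_n\to0$. We can therefore choose $N_{k+1}\in\mathcal N$, larger than $N_k'$, for which (3.13) holds with $k+1$ in place of $k$. Stage $k$ ends at that time.

Now replace the zero weights on $N_k<n<N_{k+1}$ by numbers $\alpha_n\in(0,1/n)$. By continuity, they can be taken so small that the finitely many strict inequalities persist: (3.14), (3.15) for $n<N_{k+1}$, and (3.13) for $k+1$.

This completes the induction. The weights tend to zero and $\sum_k\alpha_{N_k}=\infty$, so (H6) holds. Moreover, $\|x_{N_k}\|\geq(1-\delta)\sigma_k\to\infty$.

*Construction of the operators.* For $N_k\leq n<N_k'$, let $G_n$ be given by Proposition 3.7 for $w_n$, $s_n$ and

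$$L_n=\frac{\chi c_0\sigma_k}4\cdot\frac n{n+1}.$$

Call these the operators of the first kind. Their levels $L_n$ increase strictly, and $L_n<\chi\|s_n\|$. The operators of the second kind are

$$G_{N_k'}(x,t)=(\chi P_kx,0).$$

All remaining $G_n$ are zero. We check that Algorithm 3.3 takes the prescribed steps.

Let $N_k\leq n<N_k'$. Earlier operators of the first kind have residual norms at most $L_j<L_n$. By (3.14), earlier operators of the second kind have residual norms at most

$$\chi\|P_{k-1}w_n\|<\chi c_0\sigma_k/8\leq L_n.$$

Thus $z_n=G_nAw_n$, and the step is $s_n$.

Let $N_k'\leq n<N_{k+1}$. Every $s_j$ belonging to an earlier operator of the first kind is $P_ks_j$ plus a nonpositive multiple of $\mathbf u_{2k+1}$. By (3.15), $\langle s_j,w_n\rangle\leq\|s_j\|\|P_kw_n\|$. So (3.8) gives

$$\|G_jAw_n\|\leq\frac{L_j}{\|s_j\|}\|P_kw_n\|,\qquad\frac{L_j}{\|s_j\|}<\chi.$$

For $l\leq k$, the residual $(\chi P_lw_n,0)$ either equals $(\chi P_kw_n,0)$ or has smaller norm. Therefore $z_n=(\chi P_kw_n,0)$, also when this vector is zero. The step is $\chi P_kw_n$, as prescribed. $\square$

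Theorem 3.10 uses infinitely many mappings $T_j$ and the selection rule of Algorithm 3.3. We make no claim of necessity for finite families. By Lemma 2.9(i), Theorems 3.5 and 3.10 decide every rescaling $\{\chi\varsigma_n\}$ except $\chi=\chi^*$.

We finish with three cases in which the index is explicit. In each, $s_n$ is computed at $w_n$ as in Algorithm 3.3. The word *converges* refers to the conclusion of Theorem 3.5 under (H1)–(H6). The words *can diverge* refer to the conclusion of Theorem 3.10.

**ALGORITHM 3.11.** Given $0\leq\theta_n\leq\bar\theta<1$, set

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)(w_n-s_n).$$

**COROLLARY 3.12.** *Put $\rho_n=\sum_{k\geq1}\theta_{n+1}\cdots\theta_{n+k}$. The form of Algorithm 3.11 is*

$$q(h)=\sum_nh_n^2-2\sum_n\rho_nh_nh_{n+1}. \tag{3.16}$$

*In particular:*

(i) *It converges if $\limsup(\rho_n+\rho_{n+1})<1$, and hence whenever $\limsup\theta_n<1/3$.*

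(ii) *If $\theta_n$ repeats the values $\theta,\theta'$, it converges when $\theta+\theta'+3\theta\theta'<1$ and can diverge when this quantity exceeds $1$.*

(iii) *If $\theta_n$ repeats the values $\theta,\theta',0$, it converges when $\theta^2(1+\theta')^2+\theta'^2<1$ and can diverge when this quantity exceeds $1$.*

*Proof.* Here $t_n=1+\rho_n$, $c_{n,1}=t_n\theta_n$ and $t_{n+1}\theta_{n+1}=\rho_n$. Expanding (2.4) gives

$$q_n(h)=t_n(2-t_n)h_n^2-2t_n\theta_nh_nh_{n-1}+t_n^2\theta_n^2h_{n-1}^2.$$

Since $t_n(2-t_n)+\rho_n^2=1$, summation gives (3.16).

For (i), use $q(h)\geq\sum_n(1-\rho_{n-1}-\rho_n)h_n^2$, and note that $\limsup\theta_n<1/3$ implies $\limsup\rho_n<1/2$.

For (ii), $\rho_n+\rho_{n+1}=(\theta+\theta'+2\theta\theta')/(1-\theta\theta')$. Testing with long constant blocks shows that the preceding lower bound is exact, so $\mu=1-\rho_n-\rho_{n+1}$.

For (iii), the matrix eventually splits into identical $3\times3$ tridiagonal blocks, with unit diagonal and off-diagonal entries $-\theta(1+\theta')$ and $-\theta'$. Their least eigenvalue is $1-(\theta^2(1+\theta')^2+\theta'^2)^{1/2}$. $\square$

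**ALGORITHM 3.13.** Given $\varsigma>0$ and integer delays $0\leq l_n\leq r$, set

$$w_n=x_{n-l_n},\qquad x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)(x_n-\varsigma s_n).$$

**COROLLARY 3.14.** *Join two positive integers $m<n$ by an edge when $m\geq n-l_n$. Let $\rho$ be the limit, as $N\to\infty$, of the norm of the adjacency matrix restricted to $[N,\infty)$. Algorithm 3.13 converges if $\varsigma(1+\rho)<2$ and can diverge if $\varsigma(1+\rho)>2$.*

*Proof.* We have $t_n=1$ and $a_{n,j}=c_{n,j}=0$. Also $b_{n,j}=-1$ for $j\leq l_n$, and $b_{n,j}=0$ otherwise. Hence the matrix of $q$ is $(2/\varsigma-1)I$ minus the adjacency matrix. The latter has nonnegative entries, so $\mu=2/\varsigma-1-\rho$. $\square$

A constant delay $l$ gives the threshold $2/(1+2l)$. If one step in every $l+1$ has delay $l$ and the others have none, the graph is a union of stars and the threshold is $2/(1+\sqrt l)$. A square-root dependence on the largest delay also appears in the bounds of [23] for asynchronous gradient methods.

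**COROLLARY 3.15.** *Suppose that $a_{n,j}=a_j$, $b_{n,j}=b_j$ and $\varsigma_n=\varsigma>0$. Write $a(\zeta)=\sum_ja_j\zeta^j$ and $b(\zeta)=\sum_jb_j\zeta^j$, and assume that $a(\zeta)\neq1$ for $|\zeta|\leq1$. Put*

$$t=\frac1{1-a(1)},\qquad c(\zeta)=t\sum_{j=1}^r\sum_{l=j}^ra_l\zeta^j,\qquad\Theta=\frac t2+\max_{|\zeta|=1}\operatorname{Re}\frac{c(\zeta)-b(\zeta)}{1-a(\zeta)}.$$

*Algorithm 3.3 converges if $\varsigma\Theta<1$ and can diverge if $\varsigma\Theta>1$.*

*Proof.* By Parseval's identity, $q$ is a Toeplitz form with symbol

$$2t\,|1-a(\zeta)|^2\Big(\frac1\varsigma-\frac t2-\operatorname{Re}\frac{c(\zeta)-b(\zeta)}{1-a(\zeta)}\Big),\qquad|\zeta|=1.$$

Its index is the minimum of this symbol, which has the sign of $1-\varsigma\Theta$. $\square$

For $a(\zeta)=b(\zeta)=\theta\zeta$ with $0\leq\theta<1$, the maximum is attained at $\zeta=1$. The threshold for $\varsigma$ is then $2(1-\theta)^2/(1-\theta+2\theta^2)$, the bound familiar from weak convergence theory [12].
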